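# The Price of Safety in Gaussian Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy gradient methods adapt the variance of a Gaussian policy while guaranteeing that no update lowers performance. We ask how many episodes this guarantee costs when the goal is an $\epsilon$-optimal deterministic controller and the expected return is concave. The answer depends on the form of the covariance. With a scalar variance, the optimal sample complexity is $\epsilon^{-5}$, and a fixed annealing schedule attains it. With a diagonal covariance, at least $\epsilon^{-5/2}$ episodes are needed. With a full covariance, a natural policy gradient algorithm needs only $\epsilon^{-2}$ episodes and has $\sqrt T$ regret, which is optimal even without safety. These rates omit logarithms and polynomial factors in the dimension and in the initial distance to the optimum. The lower bounds hold for all learners, already in logarithmic dimension. Without the safety constraint, all three classes achieve $\epsilon^{-2}$. Safe exploration at the optimal rate therefore requires correlated noise.

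## 1 Introduction

A Reinforcement Learning (RL) agent that trains on a physical system needs random actions in order to learn, although its final controller should be deterministic. It may also be forbidden to get worse along the way. This requirement, called monotonic improvement [5], has been enforced in policy gradient (PG) through conservative step sizes and batch sizes [14, 13], and through statistical tests on each update [18].

Papini, Battistello and Restelli [12] extended these guarantees to Gaussian policies with a learned variance. They observed that a large variance costs performance but permits large safe steps. Their algorithm, SEPG, balances the two effects with a look-ahead objective. They prove that its updates are safe, but give no bound on the time needed to reach a good controller. They leave open both the improvement of its sample complexity and the treatment of full covariance matrices. The underlying question is whether a well-adapted variance can make safe learning as fast as unconstrained learning.

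Existing results do not answer it. The convergence guarantees in [13] concern stationary points of a policy class with fixed stochasticity. The rates for learning deterministic controllers in [9] and the PG lower bounds in [11] impose no safety constraint. Conservative bandits [21] and safe black-box optimization [19] compare with a fixed threshold, whereas monotonic improvement raises the threshold after every gain. For concave returns without any constraint, bandit convex optimization gives $\epsilon^{-2}$ sample complexity and $\sqrt T$ regret [2, 6], and recent work concerns the dependence on the dimension [15, 10]. These algorithms carry no improvement guarantee.

We answer the question for concave returns, where local optima cannot be blamed for slow learning. There are two main results.

* **Uncorrelated noise makes safety expensive.** Every safe learner with a scalar variance needs $\Omega(\epsilon^{-5})$ episodes, and this exponent is tight. Every safe learner with a diagonal covariance needs $\widetilde\Omega(\epsilon^{-5/2})$ episodes. The bounds cover the policy class of [12] and its heteroskedastic extension.
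* **A full covariance removes this cost.** We give an algorithm, Safe Natural Policy Gradient (SNPG), that is safe without any concavity assumption. On concave problems it has the optimal rate $\epsilon^{-2}$.

We use several earlier ideas. Natural gradients on a Gaussian distribution over controllers come from evolution strategies [20, 7]. Lattimore and György [6] analyzed the update that we use, in which the covariance is learned more slowly than the mean, with the Mahalanobis distance to the optimum as a potential. Checking an update by importance sampling is from [18, 8]. Our addition is to show that the growth of this potential can be charged to certified performance gains, so that the updates can all be made safe at the same rate in $\epsilon$. Our hard problem confines its information to a narrow tube, as does that of Rajaraman and Han [15]. Their tube is hidden. Ours is known to the learner, and the difficulty is to move along it safely.

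Section 2 defines the setting and Section 3 gives the lower bounds. Section 4 develops improvement guarantees for full covariance matrices. Section 5 turns them into algorithms that work from sampled episodes. All proofs are in Appendices A–C.

## 2 Preliminaries

### 2.1 Gaussian Policies

Consider an episodic Markov Decision Process (MDP) with state features $\boldsymbol\phi\in\mathbb R^d$. The deterministic controller with parameter $x\in\mathbb R^d$ plays the action $x^T\boldsymbol\phi$. Let $f(x)$ be its expected return.

Before episode $t$, a *learner* chooses a Gaussian policy $\pi_t=\mathcal N(\mu_t,\Sigma_t)$ with $\Sigma_t\succ0$. It draws $x_t\sim\pi_t$, runs that controller, and observes the trajectory and its return $Y_t$ [17]. The choice of $\pi_t$ may depend in any way on earlier episodes and on a random seed. The performance of a policy is
$$J(\pi)=\mathbb E_{x\sim\pi}f(x).$$
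The learner is *scalar* if every $\Sigma_t$ is a multiple of the identity, and *diagonal* if every $\Sigma_t$ is diagonal.

Suppose that episodes have $d$ steps and that the feature vector at step $i$ is the $i$-th basis vector. Then $x$ is the sequence of actions. A scalar learner adds independent noise of a common variance to each action, exactly as in [12, Eq. (4)]. A diagonal learner uses the state-dependent variance of [12, App. E.2]. A full covariance correlates the noise over time. Our lower bounds use MDPs of this kind, so they apply to noise in action space as well as in parameter space.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|W\|_p=(\mathbb E|W|^p)^{1/p}$. The following assumption holds throughout.

**Assumption 2.1.** *For all $x,x'$ we have $|f(x)-f(x')|\le1+\|x-x'\|$. Given $x$, the return satisfies $\|Y-f(x)\|_p\le\sqrt p$ for all $p\ge2$. The initial policy is $\pi_1=\mathcal N(0,\sigma_1^2I)$ with $d\sigma_1^2\le1$.*

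Every MDP with returns in $[0,1]$ meets the first two conditions.

### 2.2 Safe Learning

**Definition 2.2.** A learner is *$\delta$-safe* on a set of problems if, on each of them, with probability at least $1-\delta$,
$$J(\pi_{t+1})\ge J(\pi_t)\qquad\text{for all }t.$$

This is the improvement constraint of [12] with threshold zero, imposed on the whole run.

Fix a known number $\rho\ge d$. We call a problem *concave* if $f$ is concave and $1$-Lipschitz, and has a maximizer $x^*$ with $\|x^*\|\le\rho\sigma_1$. For example, $f$ is concave if the dynamics are linear, the rewards are concave, and the features depend only on time and on past disturbances [1]. No smoothness is assumed.

The *gap* of a policy is $\Delta(\pi)=f(x^*)-J(\pi)$, and the regret is $\sum_{t\le T}\Delta(\pi_t)$. By Jensen's inequality, the mean of a policy with gap at most $\epsilon$ is an $\epsilon$-optimal deterministic controller. The learner knows $\epsilon,\delta\in(0,1)$.

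## 3 Uncorrelated Exploration

In this section we show that no rule for adapting a scalar or diagonal variance can make safe learning as fast as unconstrained learning.

Let $d=2k$. Split $x=(x',x'')$ into two halves and set $x^\pm=(x'\pm x'')/2$. Let $\bar\epsilon=5\epsilon$. For $u\in\{\pm k^{-1/2}\}^k$, define the convex losses
$$c_0(x)=\max\{\|x^-\|,\ \|x^+\|-2\},\qquad c_u(x)=\max\{c_0(x),\ \bar\epsilon\,(1-\langle u,x^+\rangle)\}.\tag{1}$$
A loss $c$ defines a $d$-step MDP with the time-indexed features of Section 2.1. The state records the past actions, and the only reward is a final one, equal to $-c(x)$ plus standard Gaussian noise. In words, the second half of the action sequence should repeat the first, and there is a slight preference for the direction $u$. The minimum of $c_u$ is zero, attained at $x=(u,u)$.

The two losses differ only on the *core* $\mathcal C=\{c_0\le4\bar\epsilon\}$. The next lemma says that a good diagonal policy is narrow in every direction, and that a policy rarely visits the core until its gap is small.

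**Lemma 3.1.** *Let $\epsilon$ be small enough. Then $0\le c_u-c_0\le4\bar\epsilon\,\mathbf 1_{\mathcal C}$. Moreover, let $\pi=\mathcal N(\mu,\Sigma)$ be diagonal and set $\nu^2=\operatorname{tr}\Sigma/4$.*

1. *If $\mathbb E_\pi c_0\le\ell$, then $\nu\le7\ell$ and $\mathbb E_\pi\|x^+\|^2\le49(1+\ell)^2$.*
2. *If $\pi(\mathcal C)>q$, then $\mathbb E_\pi c_u\le S$ for every $u$, where*
$$(q,S)=\begin{cases}\big(e^{-k},\ 44\bar\epsilon\big)&\text{for scalar policies,}\\[2pt] \big(\sqrt{\bar\epsilon},\ 15\sqrt{\bar\epsilon\log(1/\bar\epsilon)}\big)&\text{for diagonal policies.}\end{cases}\tag{2}$$

**Theorem 3.2.** *There are absolute constants $\epsilon_0,c_1,C_1>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\delta\le1/20$. Let $d\ge C_1\log(1/\epsilon)$ be even, $\sigma_1^2=1/d$ and $\rho=d$. For every scalar or diagonal learner that is $\delta$-safe on concave problems, there is a concave problem on which, with probability at least $1/2$,*
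$$\Delta(\pi_t)>\epsilon\quad\text{for all}\quad t\le\begin{cases}c_1\,\epsilon^{-5}&\text{if the learner is scalar,}\\[2pt] c_1\big(\epsilon\log(1/\epsilon)\big)^{-5/2}&\text{if the learner is diagonal.}\end{cases}$$

In particular, safe scalar learners have worst-case regret $\Omega(T^{4/5})$.

The exponent has a simple explanation. The learner cannot find $u$ until its gap is at most $S$. By then its policy is narrow, and its mean must still cross about $1/S$ unexplored slabs. Each slab could hide a small additional slope. After $n$ episodes in a slab, a loss of order $1/\sqrt n$ cannot be ruled out, so a safe learner must improve by that much on the unperturbed problem while crossing. The improvements can total at most $S$, because they can never be undone. This forces $n\gtrsim S^{-4}$ episodes per slab and $S^{-5}$ in all.

**Remark 3.3.** The guarantees of [12] assume bounded rewards. With other constants, the same lower bounds hold for learners that are safe on problems with returns in $[0,1]$, on a truncated version of (1) (see Appendix A). They therefore apply to any tuning of SEPG that makes the whole run safe.

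## 4 Correlated Exploration

A full covariance can be narrow across the core and wide along it. In this section we give the two inequalities needed to learn such a shape safely.

Fix a policy $\pi=\mathcal N(\mu,AA^T)$ and write $x=\mu+Az$ with $z\sim\mathcal N(0,I)$. Define
$$g=\mathbb E[f(x)\,z],\qquad H=\mathbb E[f(x)\,(I-zz^T)].$$
In these coordinates, $g$ and $H$ are the natural gradient directions for the mean and for the precision matrix. For $b\in\mathbb R^d$ and $B\succeq0$, define the updated policy and the *size* $s$ of the update by
$$\pi^{b,B}=\mathcal N\big(\mu+A(I+B)^{-1}b,\ A(I+B)^{-1}A^T\big),\qquad s^2=\|b\|^2+\tfrac12\|B\|_F^2.\tag{3}$$
The likelihood ratio of $\pi^{b,B}$ to $\pi$ is
$$w=e^P/\mathbb Ee^P,\qquad P(z)=\langle b,z\rangle-\tfrac12(z^TBz-\operatorname{tr}B),\tag{4}$$
where $\mathbb EP=0$ and $\|P\|_2=s$. These updates never increase the covariance, so they preserve $\operatorname{tr}\Sigma\le1$.

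**Lemma 4.1.** *Consider a concave problem and a policy with $\operatorname{tr}\Sigma\le1$ and $\Delta(\pi)\le\lambda$. Let $L\ge2$ satisfy $1+1/\lambda\le e^{L/2}$. Then $\|g\|^2+\frac12\|H\|_F^2\le(eL\lambda)^2$, and every update of size $s\le1/(6L)$ satisfies*
$$J(\pi^{b,B})-J(\pi)\ \ge\ \langle g,b\rangle+\tfrac12\langle H,B\rangle-90L^2\lambda\,s^2.$$

This bound covers simultaneous changes of the mean and the covariance, and it needs no lower bound on the variance. Its penalty scales with the current gap, where the bounds of [12, 13] scale with the range of the rewards. Safe step sizes therefore grow as the policy improves.

The remaining danger is that the covariance collapses before the mean is near $x^*$. To track this, let
$$y=A^{-1}(x^*-\mu),\qquad R=\|y\|.$$
Thus $R$ is the distance to the optimum measured in standard deviations. A precision step along $H$ increases $R^2$ in proportion to $y^THy$, which the next lemma controls.

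**Lemma 4.2.** *Consider a concave problem and a policy with $\operatorname{tr}\Sigma\le1$. Then $H\succeq0$ and*
$$\Delta(\pi)\le\operatorname{tr}H+\langle g,y\rangle.\tag{5}$$
*If $\iota>0$ and $L\ge2$ satisfy $3\sqrt d+R\le\iota e^{L/2}$, then also*
$$y^THy\le e\sqrt L\,R\,\big(2\operatorname{tr}H+\langle g,y\rangle+\iota\big).\tag{6}$$

By (6), strong curvature in the direction of a distant optimum comes with a strong gradient toward it. If the covariance is learned slowly enough relative to the mean, the movement of the mean compensates for the shrinkage.

## 5 Learning from Samples

We now replace exact quantities by estimates. Run the current policy for $N$ pairs of episodes. Let $Y_i,Y_i'$ be the returns of the $i$-th pair, and let $z_i$ be the noise of its first episode. For a vector-valued function $W$ with $\mathbb EW(z)=0$, set
$$\widehat{\mathbb E}[fW]=\frac1N\sum_{i=1}^N(Y_i-Y_i')\,W(z_i).\tag{7}$$
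The choices $W=z$, $W=I-zz^T$ and $W=w-1$ give unbiased estimates of $g$, $H$ and $J(\pi^{b,B})-J(\pi)$. A candidate policy can thus be tested without being run.

**Lemma 5.1.** *If $\operatorname{tr}\Sigma\le1$ and $p\ge2$, then with probability at least $1-e^{-p}$,*
$$\big\|\widehat{\mathbb E}[fW]-\mathbb E[fW]\big\|\le32\,p\,\Big(\frac1N\sum_j\|W_j\|_{2p}^2\Big)^{1/2}.$$

Algorithm 1 keeps a bound $\lambda$ on the gap. It proposes a natural gradient step in which the covariance is learned $\kappa$ times more slowly than the mean. If the step is certified to improve performance, it is taken. Otherwise $\lambda$ is halved. Below, $C_0$ is a sufficiently large absolute constant.

---

**Algorithm 1** SNPG

1. **Input:** $\pi=\pi_1$, $\rho$, $\epsilon$, $\delta$.
2. Set $L=C_0\log\frac{2\rho}{\epsilon\delta}$, $\ \bar R=L^5\rho$, $\ \kappa=L\bar R$, $\ \lambda=2\rho$.
3. **While** $\lambda>\epsilon$, for at most $M=\lceil33L^4\bar R^2\rceil$ rounds:
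   - Set $\eta=\frac1{L^3\lambda}$, $\ \xi=\frac{\lambda}{L^2\bar R}$, $\ \zeta=\frac{\eta\lambda^2}{32\bar R^2}$, $\ N=\lceil L^5d^2/\xi^2\rceil$.
   - Estimate $g$ and $H$ by (7). Set the negative eigenvalues of the second estimate to zero. Call the results $\widehat g$ and $\widehat H$.
   - Set $b=\eta\widehat g$ and $B=\eta\widehat H/\kappa$, and compute $s$ by (3).
   - From $N$ new pairs of episodes of $\pi$, compute the estimate $\widehat\Gamma$ of $J(\pi^{b,B})-J(\pi)$.
   - **If** $s\le1/(12L)$ and $\widehat\Gamma\ge\zeta+s\xi$, set $\pi\leftarrow\pi^{b,B}$. **Otherwise** set $\lambda\leftarrow\lambda/2$.
4. Keep $\pi$ for all later episodes.

---

**Theorem 5.2.** *SNPG is $\delta$-safe on all problems satisfying Assumption 2.1. On every concave problem, with probability at least $1-\delta$, it reaches $\Delta(\pi)\le\epsilon$ within*
$$\widetilde O\big(d^2\rho^4\,\epsilon^{-2}\big)$$
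*episodes. With $\epsilon=T^{-1/2}$, its regret on the same event is $\widetilde O(d\rho^2\sqrt T)$.*

The same estimator shows that the scalar lower bound has the right exponent.

**Theorem 5.3.** *There is a scalar learner that is $\delta$-safe on all problems satisfying Assumption 2.1. On every concave problem, with probability at least $1-\delta$, it reaches $\Delta(\pi)\le\epsilon$ within $\widetilde O(d^5\rho^3\epsilon^{-5})$ episodes. Until then, its standard deviation follows a schedule fixed in advance.*

This learner searches over a net and is not computationally efficient. Together with Theorem 3.2, it shows that adapting a scalar variance to the data does not improve the worst-case exponent.

**Corollary 5.4.** *In the setting of Theorem 3.2, take $d=\Theta(\log(1/\epsilon))$ and $\delta=1/20$. Up to logarithmic factors, the minimax number of episodes needed to reach gap $\epsilon$ with probability $1-\delta$ on concave problems is as follows.*

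| Covariance | No safety constraint | $\delta$-safe |
|---|---|---|
| Scalar | $\epsilon^{-2}$ | $\epsilon^{-5}$ |
| Diagonal | $\epsilon^{-2}$ | between $\epsilon^{-5/2}$ and $\epsilon^{-5}$ |
| Full | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

## 6 Conclusions

On concave problems, the cost of monotonic improvement is governed by the shape of the exploration noise. If only its magnitude is learned, safety raises the sample complexity from $\epsilon^{-2}$ to $\epsilon^{-5}$. If its correlations are learned as well, the exponent does not change.

Several questions remain open. We have not determined the exact exponent for diagonal learners, and our lower bounds need the dimension to grow logarithmically with $1/\epsilon$. The rate of SNPG, though not its safety, relies on concavity. Its constants are far too conservative for practice, and its dependence on $d$ is worse than that of unconstrained methods [6, 10]. For general features SNPG explores in parameter space, and it would be useful to have a version with noise in action space.

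## A Proofs of the Lower Bounds

The appendices use three standard facts. Here $z$ is a standard Gaussian vector and $p\ge2$.

* **(F1)** If $F$ is $a$-Lipschitz, then $\operatorname{Var}F(z)\le a^2$ and $\mathbb P(F(z)\le\mathbb EF(z)-t)\le e^{-t^2/(2a^2)}$ for $t\ge0$ [3].
* **(F2)** A polynomial $P(z)$ of degree at most $j$ satisfies $\|P\|_p\le(p-1)^{j/2}\|P\|_2$ [4].
* **(F3)** Independent centered random variables satisfy $\|\sum_iX_i\|_p^2\le(p-1)\sum_i\|X_i\|_p^2$ [16].

**Proof of Lemma 3.1.** If $c_u(x)>c_0(x)$, then
$$c_u\le\bar\epsilon(1+\|x^+\|)\le\bar\epsilon(3+c_0)\le\bar\epsilon(3+c_u).$$
For $\bar\epsilon\le1/4$ this gives $0\le c_0<c_u\le4\bar\epsilon$, which is the first claim.

We need a small-ball estimate. For $X\sim\mathcal N(m,v)$ and $a>0$,
$$\mathbb Ee^{-aX^2/2}=(1+av)^{-1/2}\exp\Big(-\frac{am^2}{2(1+av)}\Big)\le(1+a\,\mathbb EX^2)^{-1/2}.$$
By Markov's inequality, a vector $X\in\mathbb R^k$ with independent Gaussian coordinates therefore satisfies, for every $j>0$,
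$$\mathbb P(\|X\|\le t)\le e^{j/2}\prod_i\big(1+j\,\mathbb EX_i^2/t^2\big)^{-1/2}.$$
Taking $j=1$ and $j=k$ gives
$$\mathbb P(\|X\|\le t)\le\frac{\sqrt e\,t}{(\mathbb E\|X\|^2)^{1/2}},\qquad\mathbb P(\|X\|\le t)\le\Big(\frac{\sqrt e\,t}{\nu}\Big)^k\ \text{ if all variances equal }\nu^2/k.\tag{8}$$
Under a diagonal policy, each of $x^+$ and $x^-$ has independent coordinates whose variances sum to $\nu^2$.

*Part 1.* With probability at least $1/2$ we have $c_0\le2\ell$, hence $\|x^-\|\le2\ell$ and $\|x^+\|\le2+2\ell$. Apply the first bound in (8) and use $4\sqrt e<7$.

*Part 2.* The loss $c_0$ is $1$-Lipschitz. By (F1) and the first claim, $\pi(\mathcal C)>q$ implies
$$\mathbb E_\pi c_u\le8\bar\epsilon+\sqrt{2\|\Sigma\|\log(1/q)}.$$
On $\mathcal C$ we have $\|x^-\|\le4\bar\epsilon$. In the scalar case, (8) gives $\nu\le4e^{3/2}\bar\epsilon\le18\bar\epsilon$. Since $\|\Sigma\|=2\nu^2/k$, the right-hand side is $8\bar\epsilon+2\nu\le S$. In the diagonal case, (8) gives $\nu\le7\sqrt{\bar\epsilon}$. Since $\|\Sigma\|\le4\nu^2$, the right-hand side is at most $8\bar\epsilon+14\sqrt{\bar\epsilon\log(1/\bar\epsilon)}\le S$. □

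Stopping times below refer to the filtration generated by the learner's seed and the first $t$ episodes. These determine $\pi_{t+1}$.

**Lemma A.1.** *Let $\mathbb P,\mathbb P'$ be the laws of a run under losses $c,c'$ with standard Gaussian noise. Let the event $F$ be determined at a bounded stopping time $\varsigma$. If $\sum_{t\le\varsigma}(c-c')^2(x_t)\le v$ on $F$, then $|\mathbb P(F)-\mathbb P'(F)|\le\sqrt v/2$.*

*Proof.* Consider an environment that uses $c'$ as long as the running sum, including the current episode, is at most $v$, and uses $c$ afterwards. Its law $\mathbb P''$ satisfies $\mathbb P''(F)=\mathbb P'(F)$. The chain rule gives $\mathrm{KL}(\mathbb P''\|\mathbb P)\le v/2$. Apply Pinsker's inequality. □

**Proof of Theorem 3.2.** Take $(q,S)$ from (2), and set
$$T=\lfloor10^{-14}S^{-5}\rfloor,\qquad r=6S,\qquad K=\lfloor1/(12r)\rfloor\ge1/(144S).$$
It suffices to show that, for some $u$, the gaps of $\pi_1,\dots,\pi_T$ under $c_u$ all exceed $\epsilon$ with probability at least $1/2$. Throughout, $\epsilon_0$ is small enough and $C_1$ is large enough.

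We use the losses $c_0$, $c_u$ and
$$c_u+\beta\,(\langle u,x^+\rangle-\theta)_+,\qquad0\le\beta\le2/5,\quad\theta\ge0.$$
They are convex. Their Lipschitz constants are at most $1.4/\sqrt2<1$, since the maps $x\mapsto x^\pm$ have norm $1/\sqrt2$. Each is at least $c_0$ everywhere and at most $\bar\epsilon$ at the origin. So each has a minimizer with $c_0\le1$, and there $\|x\|^2\le20\le d=(\rho\sigma_1)^2$. The learner is therefore $\delta$-safe on all of them.

Let $\mathbb P_0$ and $\mathbb P_u$ be the laws under $c_0$ and $c_u$. Define the following functions of the history, by the same formulas under every law:
$$\ell_t=\mathbb E_{\pi_t}c_u,\qquad m_t=\langle u,\mu_t^+\rangle,\qquad\tau=\min\{t:\pi_t(\mathcal C)>q\}.$$
The time $\tau$ does not depend on $u$ and may be infinite. Under $\pi_t$, the variable $\langle u,x^+\rangle$ has law $\mathcal N(m_t,\nu_t^2/k)$, where $\nu_t^2=\operatorname{tr}\Sigma_t/4$. Call episode $t$ *regular* if one of the following holds:

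* **(a)** $t<\tau$, $\ \langle u,x_t^+\rangle\le1/4$, and $m_{t+1}<1/4$;
* **(b)** $t\ge\tau$, $\ \ell_t\le S$, and $\langle u,x_t^+\rangle\le m_t+r$.

*Step 1: choice of $u$.* Draw $u$ uniformly and independently of a run under $\mathbb P_0$. Since $\mathbb E_{\pi_1}c_0\le1$, safety gives $\mathbb E_{\pi_t}c_0\le1$ for all $t$, with probability at least $1-\delta$.

Condition on a policy $\pi_t$ with $\mathbb E_{\pi_t}c_0\le1$. Over the draws of $u$ and $x_t$, both $m_t$ and $\langle u,x_t^+\rangle$ are centered and sub-Gaussian. Their variance proxy is at most $(\|\mu_t^+\|^2+\nu_t^2)/k$, which is at most $196/k$ by Lemma 3.1. Hence the probability that some episode $t<\min\{\tau,T\}$ is irregular is at most
$$\delta+2Te^{-k/6272}\le\delta+0.01.$$
Fix a vector $u$ for which this bound holds.

This event is determined by the episodes before $\min\{\tau,T\}$. Each of them hits the core with conditional probability at most $q$. By the chain rule, the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_u)$ restricted to these episodes is at most $8Tq\bar\epsilon^2$. This is at most $2\cdot10^{-4}$ in both cases of (2). By Pinsker's inequality, the event has $\mathbb P_u$-probability at most $\delta+0.02$.

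Under $\mathbb P_u$, the sequence $\ell_t$ is nonincreasing with probability at least $1-\delta$. In that case Lemma 3.1 gives $\ell_t\le S$ for all $t\ge\tau$. Whenever $\ell_t\le S$ we have $\nu_t\le7S$, so $\langle u,x_t^+\rangle>m_t+r$ has conditional probability at most $e^{-36k/98}\le0.01/T$.

Let $\mathcal G$ be the event that $\ell_t$ is nonincreasing and all episodes before $T$ are regular. We have shown
$$\mathbb P_u(\mathcal G)\ge1-2\delta-0.03.\tag{9}$$

*Step 2: the cost of crossing one slab.* For $0\le j\le K$ let
$$\theta_j=\tfrac14+3jr\le\tfrac12,\qquad t_j=\min\{t:m_t\ge\theta_j\}.$$
For $j<K$, let $E_j$ be the event that $t_{j+1}\le T$ and all episodes before $t_{j+1}$ are regular. Note that $t_j\ge2$, because $m_1=0$. Define $\psi_j(x)=(\langle u,x^+\rangle-\theta_j-r)_+$ and, on $E_j$,
$$n_j=t_{j+1}-t_j,\qquad D_j=\ell_{t_j-1}-\ell_{t_{j+1}}.$$

On $E_j$, regularity gives $\psi_j(x_t)=0$ for $t<t_j$ and $\psi_j(x_t)\le3r$ for $t<t_{j+1}$. Hence
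$$\sum_{t<t_{j+1}}\psi_j(x_t)^2\le9r^2n_j.\tag{10}$$
Episode $t_j-1$ is not of type (a), since $m_{t_j}\ge1/4$. So it is of type (b), and $\ell_{t_j-1}\le S$. It follows that $D_j\le S$. Since $m_{t_j-1}<\theta_j$, it also follows that
$$\mathbb E_{\pi_{t_j-1}}\psi_j\le7S/\sqrt k\le r/2.$$
Under $\pi_{t_{j+1}}$ we have $\psi_j\ge2r$ with probability at least $1/2$, so $\mathbb E_{\pi_{t_{j+1}}}\psi_j\ge r$. Comparing the two policies, we obtain:
$$\text{on }E_j\cap\{D_j<\beta r/2\},\ \text{the run is not monotone for the loss }c_u+\beta\psi_j.\tag{11}$$

We apply Lemma A.1 twice, with the losses $c_u$ and $c_u+\beta\psi_j$ and with $\varsigma=\min\{t_{j+1},T\}-1$.

First take $\beta=2/5$, so that $\beta r/2>S$. By (11) and safety, the event $F_j=E_j\cap\{n_j=0\}$ has probability at most $\delta$ under the perturbed loss. The sum in (10) vanishes on $F_j$, so $\mathbb P_u(F_j)\le\delta$.

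Next let $n=4T/K$ and $\beta=1/(150r\sqrt n)$. We have $\beta\le2/5$ for small $\epsilon$, because $r^2n\ge48Tr^3\to\infty$. By (11) and safety, the event
$$F_j'=E_j\cap\big\{n_j\le n,\ D_j<1/(300\sqrt n)\big\}$$
has probability at most $\delta$ under the perturbed loss. By (10), Lemma A.1 applies with $v=1/2500$. So $\mathbb P_u(F_j')\le\delta+0.01$.

Call slab $j$ *bad* if $F_j\cup F_j'$ occurs. By Markov's inequality,
$$\mathbb P_u(\text{at least }K/2\text{ slabs are bad})\le4\delta+0.02.\tag{12}$$

*Step 3: adding the costs.* By (9) and (12), with probability at least $1-6\delta-0.05>1/2$, the event $\mathcal G$ holds and fewer than $K/2$ slabs are bad. Consider such a run, and suppose that $m_T>1/2$. Then every $E_j$ holds.

Since $\sum_jn_j\le T$, at most $K/4$ slabs have $n_j>n$. So at least $K/4$ slabs have $n_j\ge1$ and $D_j\ge1/(300\sqrt n)$. For these slabs write
$$D_j=(\ell_{t_j-1}-\ell_{t_j})+(\ell_{t_j}-\ell_{t_{j+1}}).$$
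Their times $t_j$ are distinct, and $\ell_t$ is nonincreasing and nonnegative. Hence each of the two terms sums over these slabs to at most $\ell_{t_0-1}\le S$. Therefore $2S\ge K/(1200\sqrt n)$, which gives
$$T\ge\frac{K^3}{(4800S)^2}\ge\frac{S^{-5}}{144^3\cdot4800^2}>10^{-14}S^{-5}.$$
This contradicts the choice of $T$, so $m_T\le1/2$.

It follows that $c_u\ge\bar\epsilon/2$ with $\pi_T$-probability at least $1/2$. Thus $\ell_T\ge\bar\epsilon/4>\epsilon$, and monotonicity gives $\ell_t>\epsilon$ for all $t\le T$. □

**Proof of Remark 3.3.** Replace each of $c_0$, $c_u$ and $\beta\psi_j$ by its minimum with $4$. Each total loss $c$ then lies in $[0,8]$. Let the return be Bernoulli with mean $3/4-c(x)/16$.

The divergence between two such returns is at most $(c-c')^2/48$, so the changes of measure remain valid. Upper bounds on expected losses survive truncation. Lower bounds on expected losses were obtained only through Markov's inequality at thresholds below $4$, so they survive as well. The proof goes through with all gaps divided by $16$. □

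## B Proofs of the Improvement Guarantees

**Lemma B.1.** *If $p\ge2$ and $ps\le1/6$, the likelihood ratio (4) satisfies $\|w-1-P\|_p\le33p^2s^2$ and $\|w-1\|_p\le7ps$.*

*Proof.* By (F2), $\|P^j\|_p\le(jps)^j\le j!\,(eps)^j$. Hence $Q=e^P-1-P\ge0$ satisfies $\|Q\|_p\le\sum_{j\ge2}(eps)^j\le15p^2s^2$. Now
$$w-1-P=\frac{Q-(1+P)\,\mathbb EQ}{1+\mathbb EQ},$$
whose norm is at most $(2+ps)\|Q\|_p\le33p^2s^2$. Adding $\|P\|_p\le ps$ gives the second bound. □

**Lemma B.2.** *Let $p\ge2$ and $X\ge0$, with $\mathbb EX\le a$ and $\|X\|_2\le ae^{p/2}$. Then $\mathbb E[X|W|]\le ea\|W\|_p$ for every random variable $W$.*

*Proof.* By interpolation, $\|X\|_{p/(p-1)}\le\|X\|_1^{1-2/p}\|X\|_2^{2/p}\le ea$. Apply Hölder's inequality. □

In the next two proofs let $c(z)=f(x^*)-f(\mu+Az)$. This function is convex, nonnegative and $1$-Lipschitz, with $c(y)=0$ and $\mathbb Ec=\Delta(\pi)$.

**Proof of Lemma 4.1.** By (F1), $\|c\|_2\le\lambda+1\le\lambda e^{L/2}$. So Lemma B.2 applies to $X=c$ with $a=\lambda$ and $p=L$. Since $w-1-P$ has mean zero,
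$$J(\pi^{b,B})-J(\pi)=\mathbb E[fP]-\mathbb E[c\,(w-1-P)].$$
The first term equals $\langle g,b\rangle+\frac12\langle H,B\rangle$. By Lemmas B.1 and B.2, the second has absolute value at most $33eL^2\lambda s^2\le90L^2\lambda s^2$.

For the gradient bound, form the polynomial $P$ with $b=g$ and $B=H$. Then $s^2=\mathbb E[fP]=-\mathbb E[cP]\le e\lambda Ls$, by Lemma B.2 and (F2). □

**Proof of Lemma 4.2.** The gradient of $c$ exists almost everywhere, and Gaussian integration by parts gives
$$\mathbb E\nabla c(z)=-g,\qquad\mathbb E[\nabla c(z)\,z^T]=H.$$
For any vector $v$, the derivative $\langle\nabla c,v\rangle$ is nondecreasing along $v$. Hence $v^THv=\mathbb E[\langle\nabla c,v\rangle\langle z,v\rangle]\ge0$.

By convexity, the two functions
$$U(z)=\langle\nabla c(z),z-y\rangle-c(z),\qquad V(z)=\langle\nabla c(z),z\rangle-c(z)+c(0)$$
are nonnegative. We have $\mathbb EU=\operatorname{tr}H+\langle g,y\rangle-\Delta(\pi)$, which proves (5). Jensen's inequality gives $c(0)\le\mathbb Ec$, so $\mathbb EV\le\operatorname{tr}H$. Therefore
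$$\mathbb E[U+V]\le2\operatorname{tr}H+\langle g,y\rangle.$$
Also $U+V\le3\|z\|+R$, so $\|U+V\|_2\le3\sqrt d+R\le\iota e^{L/2}$. Since $V-U=c(0)+\langle\nabla c,y\rangle$,
$$y^THy=\mathbb E[(V-U)\langle z,y\rangle]\le\mathbb E\big[(U+V)\,|\langle z,y\rangle|\big].$$
Apply Lemma B.2 with $a=2\operatorname{tr}H+\langle g,y\rangle+\iota\ge\iota$, and use $\|\langle z,y\rangle\|_L\le\sqrt L\,R$. □

## C Proofs of the Sample Complexity Bounds

**Proof of Lemma 5.1.** Let $x,x'$ be independent draws from $\pi$. By Minkowski's inequality and (F2),
$$\big\|\,\|x-x'\|\,\big\|_{2p}^2\le\sum_i\|x_i-x_i'\|_{2p}^2\le4p\operatorname{tr}\Sigma\le4p.$$
Assumption 2.1 then gives $\|Y-Y'\|_{2p}\le1+2\sqrt p+2\sqrt{2p}\le4\sqrt{2p}$.

The estimate (7) is unbiased, because $Y_i'$ is independent of $z_i$ and $\mathbb EW=0$. By (F3) and the Cauchy–Schwarz inequality, the $j$-th coordinate of its error has $L^p$ norm at most
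$$\sqrt{p/N}\cdot2\cdot4\sqrt{2p}\,\|W_j\|_{2p}.$$
Sum the squares by Minkowski's inequality, apply Markov's inequality to the $p$-th moment, and note that $8\sqrt2\,e<32$. □

**Proof of Theorem 5.2.** Choose $C_0$ so large that the following hold: $L$ exceeds the absolute constants needed below, $\lambda$ takes at most $L$ values, $2Me^{-L}\le\delta$, and $2\bar R\le(\epsilon/L^2)e^{L/2}$. Write $\Gamma=J(\pi^{b,B})-J(\pi)$ for the true gain of a proposal.

*Step 1: accuracy and safety.* Apply Lemma 5.1 with $p=L$, conditionally on the past. The function $W=(z,I-zz^T)$ has at most $2d^2$ coordinates, each with $\|W_j\|_{2L}\le2\sqrt2L$ by (F2). So the raw estimate of $(g,H)$ has error at most $128L^2d/\sqrt N\le\xi$. If $s\le1/(12L)$, Lemma B.1 gives $\|w-1\|_{2L}\le14Ls$, and so
$$|\widehat\Gamma-\Gamma|\le448L^2s/\sqrt N\le s\xi.$$
With probability at least $1-\delta$, these bounds hold in every round. We work on this event. Every accepted update then has $\Gamma\ge\zeta>0$. This proves safety, without using concavity.

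Now let the problem be concave. Projection onto the positive semidefinite cone is nonexpansive and fixes $H$, so
$$\|\widehat g-g\|^2+\|\widehat H-H\|_F^2\le\xi^2.$$
We show by induction that, initially and after every round,
$$\Delta(\pi)\le\lambda\qquad\text{and}\qquad R\le\bar R.\tag{13}$$
Initially $\Delta(\pi_1)\le1+\rho\sigma_1\le2\rho$ and $R\le\rho$. Suppose that (13) has held up to the start of the current round.

*Step 2: the gain of the proposal.* Let $G^2=\|g\|^2+\|H\|_F^2/(2\kappa)$, and define $\widehat G$ in the same way from $\widehat g$ and $\widehat H$. Lemma 4.1 gives $\widehat G\le G+\xi\le3L\lambda$. Hence
$$s\le\eta\widehat G\le3/L^2\le1/(12L).$$
By polarization, $\langle g,b\rangle+\frac12\langle H,B\rangle\ge\frac\eta2(G^2+\widehat G^2-\xi^2)$. The penalty in Lemma 4.1 is at most $90\eta\widehat G^2/L$. Therefore
$$\Gamma\ge\frac\eta2(G^2-\xi^2)+\frac\eta4\widehat G^2.\tag{14}$$
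Since $d\le\rho$, we have $d\kappa\le\bar R^2/L^4$, and so
$$\operatorname{tr}H\le\sqrt{2d\kappa}\,G\le\sqrt2\,\bar RG/L^2.\tag{15}$$
Combining (15) with (5) gives $\Delta(\pi)\le\sqrt2\,\bar RG$.

*Step 3: rejected proposals.* Suppose that $\Delta(\pi)\ge\lambda/2$. Then $G^2\ge\lambda^2/(8\bar R^2)$. Using (14) and $2\widehat G\xi\le\widehat G^2/4+4\xi^2$,
$$\widehat\Gamma-s\xi\ \ge\ \Gamma-2\eta\widehat G\xi\ \ge\ \frac\eta2(G^2-9\xi^2)\ \ge\ \zeta.$$
So the proposal is accepted. A rejection therefore implies $\Delta(\pi)<\lambda/2$, and halving $\lambda$ preserves (13).

*Step 4: accepted proposals.* The gap decreases, so it remains to bound the new distance $R'$. By (3),
$$R'^2=R^2+y^TBy-2\langle b,y\rangle+b^T(I+B)^{-1}b.$$
Replacing the estimates by the true values gives
$$R'^2-R^2\le\eta\Big(\frac{y^THy}{\kappa}-2\langle g,y\rangle+3\bar R\xi\Big)+\eta^2\widehat G^2.$$
Apply (6) with $\iota=\bar R\xi=\lambda/L^2$, which is allowed by the choice of $C_0$. Since $e\sqrt L\,R\le\kappa$, and $-\langle g,y\rangle\le\operatorname{tr}H$ by (5),
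$$\frac{y^THy}{\kappa}-2\langle g,y\rangle\le2\operatorname{tr}H-\langle g,y\rangle+\iota\le3\operatorname{tr}H+\iota.$$
By (15), $\operatorname{tr}H\le(\lambda+\bar R^2G^2/\lambda)/L^2$. Hence
$$R'^2-R^2\le\frac1{L^2}\Big(7\eta\lambda+\frac{3\bar R^2\eta G^2}{\lambda}\Big)+\eta^2\widehat G^2.$$

Each term is controlled by the gain. From $\Gamma\ge\zeta$ we get $\eta\lambda\le32\bar R^2\Gamma/\lambda$ and $\eta\xi^2\le\Gamma$. Then (14) gives $\eta G^2\le3\Gamma$ and $\eta\widehat G^2\le6\Gamma$. Substituting,
$$R'^2-R^2\le\frac{240\bar R^2}{L^2}\cdot\frac\Gamma\lambda.\tag{16}$$
The accepted gains at a given value of $\lambda$ sum to at most $\lambda$, because the gap was at most $\lambda$ when that value was set. There are at most $L$ values. Summing (16) over all accepted rounds so far gives $R'^2\le\rho^2+240\bar R^2/L\le\bar R^2$. This completes the induction.

*Step 5: counting episodes.* Each value of $\lambda$ lasts at most $\lambda/\zeta+1\le33L^3\bar R^2$ rounds. So the loop reaches $\lambda\le\epsilon$ within $M$ rounds, and then $\Delta(\pi)\le\epsilon$ by (13).

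A round uses $4N$ episodes. A value of $\lambda$ therefore uses at most $Z/\lambda^2$ episodes, where $Z=O(L^{32}d^2\rho^4)$. Summing the geometric series gives $O(Z/\epsilon^2)$ episodes in all. Within the first $T$ episodes, the regret at each value of $\lambda$ is at most $\min\{T\lambda,Z/\lambda\}\le\sqrt{ZT}$. The total regret is at most $L\sqrt{ZT}+\epsilon T$. □

**Proof of Theorem 5.3.** Take $L$ as in Algorithm 1 and set
$$p=dL,\quad\underline\sigma=\frac{\epsilon\sigma_1}4,\quad\alpha=\frac{\epsilon}{300\rho p},\quad N=\Big\lceil\Big(\frac{512p}{\alpha\epsilon}\Big)^2\Big\rceil,\quad M=\Big\lceil\frac1\alpha\log\frac{8\rho}\epsilon\Big\rceil.$$
Let $\mathcal V$ be an $(\epsilon/4)$-net of the ball of radius $\rho\sigma_1$, with $|\mathcal V|\le(9\rho/\epsilon)^d$. Identify a scalar policy with its mean and standard deviation $(\mu,\sigma)$.

In each of $M$ rounds, the learner considers the candidates
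$$(\mu',\sigma')=(1-\alpha)(\mu,\sigma)+\alpha(v,\underline\sigma),\qquad v\in\mathcal V.$$
It estimates all their gains by (7), from the same $N$ pairs of episodes. If the largest estimate is at least $\alpha\epsilon/8$, it moves to the corresponding candidate. Otherwise it stays. Throughout, $\|\mu\|\le\rho\sigma_1$ and $\underline\sigma\le\sigma\le\sigma_1$.

Each candidate has the form (3), with $B=(\sigma^2/\sigma'^2-1)I$ and $b=(I+B)(\mu'-\mu)/\sigma$. Here $0\preceq B\preceq3\alpha I$ and $\|b\|\le16\alpha\rho/\epsilon$, so $s\le19\alpha\rho/\epsilon\le1/(12p)$. Lemma B.1 gives $\|w-1\|_{2p}\le2$. By Lemma 5.1, all the estimates have error at most $\alpha\epsilon/8$, except with probability $M|\mathcal V|e^{-p}\le\delta$. On this event every move has nonnegative gain, which proves safety.

On a concave problem, $J(\mu,\sigma)=\mathbb Ef(\mu+\sigma z)$ is jointly concave, and some $(v,\underline\sigma)$ has gap at most $\epsilon/2$. If the current gap is $\Delta$, some candidate therefore gains at least $\alpha(\Delta-\epsilon/2)$. The learner's gain, whether it moves or stays, is at least the best gain minus $\alpha\epsilon/4$. So the next gap $\Delta'$ satisfies
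$$\Delta'-\tfrac34\epsilon\le(1-\alpha)\big(\Delta-\tfrac34\epsilon\big).$$
The initial gap is at most $2\rho$, so the gap after $M$ rounds is at most $\epsilon$. The number of episodes is $2NM=\widetilde O(d^5\rho^3\epsilon^{-5})$.

While $\Delta>\epsilon$, the largest estimate exceeds $3\alpha\epsilon/8$ and the learner moves. During that time $\sigma-\underline\sigma$ shrinks by the fixed factor $1-\alpha$ in each round. □

**Proof of Corollary 5.4.** For the lower bound $\Omega(\epsilon^{-2})$ in every entry, take $f_\pm(x)=-2\epsilon|x_1\mp1|$ with standard Gaussian noise, where $x_1$ is the first coordinate. The two gaps of any policy sum to at least $4\epsilon$, so reaching gap $\epsilon$ identifies the sign. Since $|f_+-f_-|\le4\epsilon$, Lemma A.1 shows that this takes $\Omega(\epsilon^{-2})$ episodes. The other bounds for safe learners are Theorems 3.2, 5.2 and 5.3.

Without the safety constraint, a scalar learner can simulate SNPG. To sample from $\mathcal N(\mu,\Sigma)$, let $\sigma^2$ be the least eigenvalue of $\Sigma$. The learner draws $m\sim\mathcal N(\mu,\Sigma-\sigma^2I)$ and runs the policy $\mathcal N(m,\sigma^2I)$. At the end it keeps $\mathcal N(\mu,\sigma^2I)$, which is at least as good as $\mathcal N(\mu,\Sigma)$ by Jensen's inequality. This gives the upper bounds without safety. □
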